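# The Exact Decay Rate of Residual Regret for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adelman, Keceli and Olivares Nadal proved that the expected residual regret of Thompson sampling (TS) decays exponentially in discounted Markov decision processes where every control is informative. This paper asks how far their exponent can be raised. We determine it exactly on Borel state spaces when there are two parameters whose optimal policies differ at one state. The exponent can be as small as half the Chernoff information of either policy. It equals the exponent of the rule that always follows the more likely parameter, so the randomization in TS has no exponential cost. A formula for every power of the posterior shows that TS is the most diffuse such rule that never loses exponent. We then identify two obstacles to a more general formula. If the policies differ at two states, changing the prior can change the exponent by an arbitrarily large factor. With $K$ parameters, approximating the exponent within a factor $K^{1-\varepsilon}$ is NP-hard, even with one state.

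## 1 Introduction

We study a decision-maker who controls a discounted Markov decision process (MDP) without knowing which of finitely many parameters generates its rewards and transitions. Thompson sampling (TS; Thompson 1933) draws a parameter from the posterior in each period and applies a control that is optimal for the draw. Adelman et al. (2024) evaluate TS by its expected residual regret $\mathcal R(n)$, the discounted loss still to come at period $n$. When every state-control pair is informative, they prove that $\mathcal R(n)=O(e^{-bn})$ for some $b>0$.

Their exponent comes from an argument of Kim (2017) based on Azuma's inequality, which Gimelfarb and Kim (2023) extend to some models with uninformative controls. These papers do not give matching lower bounds. Other work gives sharp answers to different questions. Hayashi (2009) and Nitinawarat et al. (2013) show that an experimenter who is free to choose controls can separate two memoryless models at the largest available Chernoff information, and no faster. Sellke and Valiant (2026) compare the total number of mistakes of TS with that of other policies in Bayesian bandits. To our knowledge, the exponent attained by TS itself has not been determined when controls differ in the information they provide.

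With two parameters, the posterior log-odds form a random walk that has one step law far to the right and another far to the left. Walks that switch laws at a sharp threshold were studied by Kemperman (1974), and their large deviations by Dupuis and Ellis (1992). For one state and a sharp threshold, our formula is essentially the dual of the latter's rate function, and we do not claim that case as new. TS, however, mixes the two laws near the origin. A change of law near an interface can change a large deviation rate (Ignatyuk et al. 1994), because the relevant paths may spend all their time there. Our main task is to account for this region exactly.

### 1.1 Contributions

**We find the exact exponent for two parameters whose policies differ at one state.** Let $\Lambda_+$ and $\Lambda_-$ be the Chernoff functions, defined in Section 3.2, of the policies that are optimal for the true and the false parameter. Theorem 1 shows that

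$$\lim_{n\to\infty}-\frac1n\log\mathcal R(n)=\max_{0\le s_-\le s_+\le1}\min\{\Lambda_+(s_+),\Lambda_-(s_-)\}.$$

The upper bound on regret uses a weighted $L^k$ norm whose weights reproduce the sampling probabilities.

**We determine how much randomization can be added without slowing learning.** If parameters are drawn in proportion to the power $\alpha$ of the posterior, the exponent of the posterior error is given by the same formula with the extra constraint $s_+-s_-\le\alpha$. This constraint is vacuous for $\alpha\ge1$. For every $\alpha<1$, it lowers the exponent in some model.

**We show that the formula cannot be extended to the whole setting of Adelman et al.** With disagreement at two states, a prior biased against the truth can give an arbitrarily larger exponent than the uniform prior. With $K$ parameters, no efficiently computable exponent is always within a factor $K^{1-\varepsilon}$ of the best one, unless P = NP.

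### 1.2 Structure of the paper

Section 2 gives the model and the performance criteria. Section 3 describes TS as a Markov chain and introduces two changes of measure. Section 4 proves the formula, and Section 5 gives the two constructions that limit its extension. Section 6 concludes.

## 2 Model Setup

### 2.1 Parametrized Markov Decision Process

The state space $\mathcal X$ and the control space are Borel, rewards are bounded, and the discount factor is $\beta\in[0,1)$. The parameter set $\mathcal P$ is finite. Under $\gamma\in\mathcal P$, an admissible pair $(x,u)$ generates a reward $r$ and a next state $y$ with positive density

$$p^\gamma(r,y\mid x,u)=f^\gamma(r\mid x,u)\,q^\gamma(y\mid x,u)$$

with respect to a product measure $\lambda\otimes\eta$. Each $\gamma$ is assumed to have a stationary deterministic optimal policy $\mu^\gamma$, with value function $\nu^\gamma$.

The true parameter is $\theta$. Probabilities are computed under $\theta$ from a fixed initial state. The posterior in period $t$ is $\pi_t$, and the prior $\pi_0$ has full support. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

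**Assumption 1.** There are positive constants $q_{\min},q_{\max},B,\kappa$ such that, for every admissible $(x,u)$ and every $\gamma\ne\theta$,

$$q_{\min}\le q^\theta\le q_{\max},\qquad \Big|\log\frac{p^\theta}{p^\gamma}\Big|\le B,\qquad \iint p^\theta\log\frac{p^\theta}{p^\gamma}\,d\lambda\,d\eta\ge\kappa .$$

The two lower bounds are assumed by Adelman et al., and their proof uses bounded log-likelihood increments. Both upper bounds are automatic in finite models. Assumption 1 is in force throughout, and it implies $\eta(\mathcal X)<\infty$. All our examples are finite and also satisfy the assumptions of their exponential bound.

### 2.2 Metrics of Regret

Write $r^\theta$ for the expected reward, and let

$$\Delta(x,u)=\nu^\theta(x)-r^\theta(x,u)-\beta\int\nu^\theta(y)q^\theta(y\mid x,u)\,d\eta(y)\ge0 .$$

The *expected residual regret* is

$$\mathcal R(n)=\mathbb E\Big[\nu^\theta(X_n)-\sum_{t\ge n}\beta^{t-n}R_t\Big]=\sum_{t\ge n}\beta^{t-n}\,\mathbb E\,\Delta(X_t,U_t),\tag{1}$$

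where the second equality follows by telescoping. The *posterior error* is $e_n=\mathbb E[1-\pi_n(\theta)]$. A positive sequence $(a_n)$ *has exponent* $b$ if $-n^{-1}\log a_n\to b$.

**Remark.** A standard bound serves as a benchmark. Take expectations in

$$1-\pi_n(\theta)\le\sum_{\gamma\ne\theta}\sqrt{\pi_n(\gamma)/\pi_n(\theta)}.$$

Under any policy this gives $e_n\le Ce^{-nb_0}$, where $b_0$ is the infimum over $(x,u)$ and $\gamma\neq\theta$ of the Bhattacharyya distance $-\log\iint\sqrt{p^\theta p^\gamma}$. By concavity in $s$, this distance is at least half the Chernoff information $\max_{s\in[0,1]}-\log\iint(p^\theta)^{1-s}(p^\gamma)^s$. Example 4.6 shows that the factor one half is sharp for TS.

## 3 Thompson Sampling

In Sections 3 and 4, $\mathcal P=\{\theta,\gamma\}$ and the following assumption holds.

**Assumption 2.** There is a state $x^*$ with $\eta(\{x^*\})>0$ such that $\mu^\theta(x)=\mu^\gamma(x)$ for all $x\ne x^*$, and $\Delta(x^*,\mu^\gamma(x^*))>0$.

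This covers, for example, bandits with two candidate models and finite MDPs whose two optimal policies have adjacent thresholds. Rewards and transitions may depend on the parameter at every state.

### 3.1 Posterior Update and Decision Rule

Let $L_t=\log(\pi_t(\theta)/\pi_t(\gamma))$ and $\sigma(l)=1/(1+e^{-l})$, so that $e_n=\mathbb E\,\sigma(-L_n)$. For $\alpha>0$, the *$\alpha$-rule* follows $\mu^\theta$ in period $t$ with probability $\sigma(\alpha L_t)$ and follows $\mu^\gamma$ otherwise. TS is the case $\alpha=1$. The case $\alpha=\infty$ follows $\mu^\theta$ exactly when $L_t\ge0$.

The index $i=+$ refers to the policy $\mu^\theta$, and $i=-$ refers to $\mu^\gamma$. Let $p_i^\theta,p_i^\gamma$ be the densities under policy $i$, and put $\xi_i=\log(p_i^\theta/p_i^\gamma)$. By Bayes' rule, $(X_t,L_t)$ is a Markov chain with kernel

$$T=\sigma(\alpha l)Q_++\sigma(-\alpha l)Q_-,\qquad Q_iF(x,l)=\iint F\big(y,l+\xi_i(r,y\mid x)\big)\,p_i^\theta(r,y\mid x)\,d\lambda\,d\eta .$$

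The kernels $Q_+$ and $Q_-$ agree when $x\ne x^*$.

**Lemma 3.1.**

(a) There is $c_0>0$ such that, at every state and under either policy, each of the events $\{\xi_i\ge c_0\}$ and $\{\xi_i\le-c_0\}$ has probability at least $c_0$. In particular,

$$\mathbb P(L_{n+m}\le0)\ge c_0^m\,\mathbb P(L_n\le c_0m).\tag{2}$$

(b) Let $\alpha<\infty$. The laws of the first $n$ draws, rewards and states, started from $(x,l)$ and from $(x,l')$, have density ratio at most $e^{\alpha n|l-l'|}$.

*Proof of Lemma 3.1.* The bounds $\mathbb E\xi_i\ge\kappa$ and $\xi_i\le B$ handle the first event. Since $\mathbb Ee^{-\xi_i}=1$, it follows that $\mathbb E(e^{-\xi_i}-1)_+=\mathbb E(1-e^{-\xi_i})_+\ge c$. Together with $\xi_i\ge-B$, this handles the second event.

For (b), only the sampling probabilities depend on $l$, and their logarithms are $\alpha$-Lipschitz. ∎

### 3.2 Changes of Measure

For real $s$, define

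$$M_{i,s}(x,y)=\int(p_i^\theta)^{1-s}(p_i^\gamma)^s\,d\lambda(r).$$

We use the Perron–Frobenius–Jentzsch theorem in the following form (Birkhoff 1957). A measurable kernel on a finite measure space that lies between two positive constants has a positive eigenvalue with right and left eigenfunctions that also lie between positive constants.

Assumption 1 allows us to apply this to $M_{i,s}$. Denote the eigenvalue by $e^{-\Lambda_i(s)}$ and the right and left eigenfunctions by $h_{i,s}$ and $g_{i,s}$. Normalize both to equal $1$ at $x^*$, and put

$$H_{i,s}(x,l)=h_{i,s}(x)e^{-sl},\qquad G_{i,s}(x,l)=g_{i,s}(x)e^{sl}.$$

Integrals over $\mathcal X\times\mathbb R$ are taken with respect to $d\eta\,dl$. For $F\ge0$,

$$Q_iH_{i,s}=e^{-\Lambda_i(s)}H_{i,s},\qquad\int G_{i,s}\,Q_iF=e^{-\Lambda_i(s)}\int G_{i,s}F.\tag{3}$$

The second identity follows from the substitution $l'=l+\xi_i$.

By (3), under $Q_i$ the expectation of $e^{-s(L_n-L_0)}$ is within constant factors of $e^{-n\Lambda_i(s)}$. Hence the *Chernoff function* $\Lambda_i$ is concave and vanishes at $0$ and $1$. It is positive at $1/2$, because

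$$1-\mathbb Ee^{-\xi_i/2}=\tfrac12\mathbb E(1-e^{-\xi_i/2})^2\ge c.$$

Its maximum $I_i$ is the *Chernoff information* of policy $i$.

Define the tilted kernel $\tilde Q_{i,s}$ and the reversed kernel $\hat Q_{i,s}$ by

$$\tilde Q_{i,s}F=e^{\Lambda_i(s)}\frac{Q_i(H_{i,s}F)}{H_{i,s}},$$

$$\hat Q_{i,s}F(y,l)=\frac{e^{\Lambda_i(s)}}{g_{i,s}(y)}\iint F(x,l-\xi_i)\,g_{i,s}(x)\,e^{-s\xi_i}\,p_i^\theta(r,y\mid x)\,d\lambda(r)\,d\eta(x).$$

Both are Markov kernels. The same substitution gives, for $F,\varphi\ge0$,

$$\int G_{i,s}\,\varphi\,Q_iF=e^{-\Lambda_i(s)}\int G_{i,s}\,F\,\hat Q_{i,s}\varphi.\tag{4}$$

Call a Markov kernel on $\mathcal X\times\mathbb R$ *regular* if it commutes with translations of $l$, changes $l$ by at most $B$, and has a state transition density bounded away from zero. The tilted and reversed kernels are regular.

**Lemma 3.2 (Drift).** For each regular kernel there are a number $d$, called its drift, and a bounded function $\chi$ such that $L_n+\chi(X_n)-nd$ is a martingale. The function $\Lambda_i$ is differentiable, and the drifts of $\tilde Q_{i,s}$ and $\hat Q_{i,s}$ are $\Lambda_i'(s)$ and $-\Lambda_i'(s)$.

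*Proof of Lemma 3.2.* The state chain satisfies Doeblin's condition, so it converges geometrically, uniformly in its starting point. Take $d$ to be the stationary mean increment of $L$, and take

$$\chi(x)=\sum_{n\ge0}\big(\mathbb E_x[L_{n+1}-L_n]-d\big).$$

This gives a martingale with bounded increments.

Under $\tilde Q_{i,s}$, the expectation of $e^{-v(L_n-L_0)}$ is within constant factors of $e^{-n[\Lambda_i(s+v)-\Lambda_i(s)]}$. Jensen's inequality and Hoeffding's lemma, applied to the martingale, therefore give

$$vd-Cv^2\le\Lambda_i(s+v)-\Lambda_i(s)\le vd .$$

Thus $d=\Lambda_i'(s)$. For $\hat Q_{i,s}$, repeat the argument with $e^{v(L_n-L_0)}$. ∎

**Lemma 3.3 (Tightness).** Let $S_+,S_-$ be regular kernels with drifts $d_+<0<d_-$. Let $S=aS_++(1-a)S_-$, where $a(x,l)\in[0,1]$ tends to $1$ as $l\to\infty$ and to $0$ as $l\to-\infty$, uniformly in $x$. Then the laws of $L_n$ under $S$ are tight, uniformly in $n$ and in starting points with $L_0$ in a bounded set.

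*Proof of Lemma 3.3.* Put $V(x,l)=e^{v(l+\chi_+(x))}$, with $\chi_+$ from Lemma 3.2. For small $v>0$, we have $S_+V\le(1-2c)V$ and $S_-V\le CV$. Hence $SV\le(1-c)V$ for all sufficiently large $l$, and $SV$ is bounded for the remaining $l$. It follows that $\sup_nS^nV\le V+C$, which controls the right tail. The left tail is symmetric. ∎

## 4 The Exponent of the Expected Residual Regret

This section shows that the posterior error of the $\alpha$-rule has exponent

$$b(\alpha)=\max\Big\{\min\{\Lambda_+(s_+),\Lambda_-(s_-)\}:\ s_\pm\in[0,1],\ 0\le s_+-s_-\le\alpha\Big\}.\tag{5}$$

### 4.1 Upper Bound

The usual Chernoff argument applies one value of $s$ to both policies. To use two values, we give each policy its own weighted norm. We then choose the order of the norm so that the ratio of the weights equals the sampling odds.

**Lemma 4.1.** For every $\alpha\in(0,\infty]$, we have $e_n\le e^{-nb(\alpha)+o(n)}$.

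*Proof of Lemma 4.1.* By continuity, it suffices to consider $0<s_-<s_+<1$ with $s_+-s_-\le\alpha$. Write $H_i=H_{i,s_i}$, $G_i=G_{i,s_i}$ and $\rho=\max_ie^{-\Lambda_i(s_i)}$.

Suppose first that $\alpha<\infty$. Set

$$k=\frac{\alpha}{s_+-s_-}\ge1,\qquad W_i=G_iH_i^{1-k},\qquad W=W_++W_- .$$

As in Schur's test, Hölder's inequality gives $(Q_iF)^k\le(Q_iH_i)^{k-1}Q_i(F^kH_i^{1-k})$ for $F\ge0$. Multiply by $W_i$, integrate, and use both identities in (3):

$$\int W_i\,(Q_iF)^k\le\rho^k\int W_i\,F^k.\tag{6}$$

At $x^*$ we have $W_i=e^{ks_il}$, and therefore $W_+/W=\sigma(\alpha l)$. At every other state $Q_+F=Q_-F$. Thus, at all points,

$$TF=\frac{W_+}{W}\,Q_+F+\frac{W_-}{W}\,Q_-F .$$

Since $k\ge1$, convexity and (6) yield

$$\int W\,(TF)^k\le\sum_i\int W_i\,(Q_iF)^k\le\rho^k\int W\,F^k.\tag{7}$$

Take $F(x,l)=\sigma(-l)$ and $F_n=T^nF$. The integral $\int WF^k$ is finite because $0<s_\pm<1$. Hence $\int WF_n^k\le C\rho^{nk}$.

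It remains to pass from this integral to the given prior. By Lemma 3.1(b), $\log F_n$ is $(\alpha n+1)$-Lipschitz in $l$. For $|l-L_0|\le B$, this implies

$$F_n(y,l)^k\le e^k(\alpha n+1)\int_{|l'-L_0|\le B+1}F_n(y,l')^k\,dl' .$$

On this strip $W$ is bounded away from zero, and $X_1$ has density at most $q_{\max}$. Therefore

$$e_{n+1}^k\le\mathbb E\,F_n(X_1,L_1)^k\le C(n+1)\rho^{nk}.$$

If $\alpha=\infty$, put $V=\min\{H_+,H_-\}$. At $x^*$ the rule selects an index that attains this minimum, and elsewhere the two kernels agree. Thus $TV\le\rho V$. Since $\sigma(-l)\le CV(x,l)$, we obtain $e_n\le C\rho^n$. ∎

### 4.2 Lower Bounds

We bound $\mathbb P(L_n\le0)$ from below in three ways. The first uses paths along which the rule follows one policy almost all the time.

**Lemma 4.2.** For $i\in\{+,-\}$, we have $\mathbb P(L_n\le0)\ge e^{-nI_i-o(n)}$.

*Proof of Lemma 4.2.* Let $s$ maximize $\Lambda_i$, and put $N=n^{2/3}$. By Lemma 3.1(a), there is $m=O(N)$ such that, with probability $e^{-O(N)}$, the variable $L_m$ has sign $i$ and $|L_m|\ge2N$. Bounded increments give $|L_m|=O(N)$.

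Let $A$ be the event that $L$ stays within $N$ of $L_m$ for the next $n$ periods. The kernel $\tilde Q_{i,s}$ has zero drift, so by Azuma's inequality it gives $A$ probability tending to one. On $A$, the density of the $Q_i$ path law with respect to the tilted law is

$$e^{-nI_i}\frac{H_{i,s}(X_m,L_m)}{H_{i,s}(X_{m+n},L_{m+n})}\ge e^{-nI_i-O(N)}.$$

Along such paths, the probabilities of selecting policy $i$ have product at least $\sigma(\alpha N)^n$, which tends to one. Hence $\mathbb P(L_{m+n}\le CN)\ge e^{-nI_i-O(N)}$.

By (2), a bound of the same form holds for $\mathbb P(L_{n'}\le0)$ whenever $n+C'N\le n'\le n+2C'N$, for a large constant $C'$. Every large $n'$ lies in such a range. ∎

Lemma 4.2 matches the upper bound when $b(\alpha)=\min_iI_i$. Otherwise there are two possibilities.

**Lemma 4.3.** Suppose that $b:=b(\alpha)<\min_iI_i$. Then there are $s_\pm\in(0,1)$ with $\Lambda_+(s_+)=\Lambda_-(s_-)=b$ for which one of the following holds:

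(A) $s_+=s_-$ and $\Lambda_+'(s_+)<0<\Lambda_-'(s_-)$;

(B) $s_+-s_-=\alpha$ and $\Lambda_+'(s_+)>0>\Lambda_-'(s_-)$.

*Proof of Lemma 4.3.* Taking $s_\pm=1/2$ in (5) shows that $b>0$. By concavity, $\{\Lambda_i>b\}$ is an interval $(y_i,z_i)$ with $0<y_i<z_i<1$ and $\Lambda_i'(y_i)>0>\Lambda_i'(z_i)$.

By the definition of $b$, the interval of differences $(y_+-z_-,\,z_+-y_-)$ misses $[0,\alpha]$, while its closure meets $[0,\alpha]$. So either $z_+=y_-$, which gives (A), or $y_+-z_-=\alpha$, which gives (B). ∎

In case (A), the tilted walk is pulled toward the origin from both sides.

**Lemma 4.4.** In case (A), we have $\mathbb P(L_n\le0)\ge ce^{-nb}$ for all large $n$, and $e_n\le Ce^{-nb}$.

*Proof of Lemma 4.4.* Write $s=s_\pm$. The kernels $M_{+,s}$ and $M_{-,s}$ have the same eigenvalue and agree off $x^*$. Thus the bounded function $h_{-,s}/h_{+,s}$ is harmonic off $x^*$ for the state chain of $\tilde Q_{+,s}$. That chain reaches $x^*$ almost surely, so optional stopping gives $h_{-,s}=h_{+,s}$.

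The common function $H=H_{\pm,s}$ therefore satisfies $TH=e^{-b}H$. Since $\sigma(-l)\le CH$, the bound on $e_n$ follows.

Tilting $T$ by $H$ produces the kernel $\sigma(\alpha l)\tilde Q_{+,s}+\sigma(-\alpha l)\tilde Q_{-,s}$. By Lemmas 3.2 and 3.3, there is $D$ such that this chain has $|L_n|\le D$ with probability at least $1/2$ for every $n$. Undoing the tilt gives $\mathbb P(|L_n|\le D)\ge ce^{-nb}$. Now apply (2). ∎

In case (B), the tilted drifts point outward, so we reverse time. This first gives a bound for some starting point, which we then transfer to the given prior.

**Lemma 4.5.** In case (B), we have $\mathbb P(L_n\le0)\ge e^{-nb-o(n)}$.

*Proof of Lemma 4.5.* We first describe the values of $L$ that can be reached at $x^*$. Start the chain at state $x^*$. Let $\Gamma$ be the closure of the union, over $m\ge1$, of the supports of $L_m-L_0$ on the event $\{X_m=x^*\}$. By Lemma 3.1(b), $\Gamma$ does not depend on $L_0$. It is closed under addition by the Markov property. It contains numbers of both signs, because we can apply Lemma 3.1(a) repeatedly and then move to $x^*$ in one step.

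In fact $\Gamma$ is a group. If $v,w\in\Gamma$ have opposite signs, Dirichlet approximation gives positive integers $j,j'$ with $jv+j'w$ arbitrarily small. Then $(j-1)v+j'w\in\Gamma$ is arbitrarily close to $-v$.

Return to the given initial condition, and choose $l^*$ in the support of $L_1$ on $\{X_1=x^*\}$. Fix $\varepsilon>0$ and put $J=[l^*-\varepsilon,l^*+\varepsilon]$. Constants below may depend on $\varepsilon$.

Write $G_i=G_{i,s_i}$ and $G=G_++G_-$. Since $s_+-s_-=\alpha$, we have $G_+/G=\sigma(\alpha l)$ at $x^*$. Hence $G\,TF=\sum_iG_i\,Q_iF$ everywhere. Define the Markov kernel $\hat T=\sum_i(G_i/G)\hat Q_{i,s_i}$. Summing (4) over $i$ and iterating gives

$$\int G\,\varphi\,T^nF=e^{-nb}\int G\,F\,\hat T^n\varphi.\tag{8}$$

The drifts $-\Lambda_i'(s_i)$ point inward, so Lemma 3.3 applies to $\hat T$. Moreover, every step of $\hat T$ lands at $x^*$ with probability at least $c$. Let $F$ be the indicator of $\{x^*\}\times J$, and let $\varphi$ be the indicator of $\{x^*\}\times[-D,D]$. For large $D$, the right side of (8) is at least $ce^{-nb}$ for all $n\ge1$. Consequently, there is $l_n\in[-D,D]$ with

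$$T^n\big((x^*,l_n),\{x^*\}\times J\big)\ge ce^{-nb}.\tag{9}$$

Because this probability is positive and $\Gamma$ is a group, $l_n$ lies within $\varepsilon$ of $l^*+\Gamma$. Choose a finite $\varepsilon$-net of the compact set $(l^*+\Gamma)\cap[-D-\varepsilon,D+\varepsilon]$. For each net point, there is a time at which the original chain has positive probability of being at $x^*$ with $L$ within $2\varepsilon$ of that point. Hence, for every $n$, some $m\le C$ satisfies

$$\mathbb P(X_m=x^*,\ |L_m-l_n|\le4\varepsilon)\ge c.$$

Combining this with (9) and Lemma 3.1(b) gives

$$\mathbb P(L_{m+n}\le l^*+5\varepsilon)\ge ce^{-n(b+4\alpha\varepsilon)}.$$

By (2), the same lower bound, with a smaller $c$, holds for $\mathbb P(L_{n+m_0}\le0)$, where $m_0$ is a large integer independent of $n$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

### 4.3 The Exact Rate

The preceding lemmas combine into the main result.

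**Theorem 1.** Let $|\mathcal P|=2$, and suppose that Assumptions 1 and 2 hold. The following statements hold for every initial state and every prior with full support.

(i) For each $\alpha\in(0,\infty]$, the posterior error of the $\alpha$-rule has exponent $b(\alpha)$, and $\mathcal R(n)\ge e^{-nb(\alpha)-o(n)}$.

(ii) For TS, and for every $\alpha\in[1,\infty]$, the expected residual regret has exponent

$$b(1)=\max_{0\le s_-\le s_+\le1}\min\{\Lambda_+(s_+),\Lambda_-(s_-)\}.$$

(iii) We have $\frac12\min_iI_i\le b(1)\le\min_iI_i$. If the second inequality is strict, then TS satisfies $ce^{-nb(1)}\le\mathcal R(n)\le Ce^{-nb(1)}$ for all large $n$.

*Proof of Theorem 1.* Since $e_n\ge\frac12\mathbb P(L_n\le0)$, Lemmas 4.1–4.5 identify the exponent of $e_n$.

Choose $m$ with $c_0m>B$. Starting from $L\le0$, there is probability at least $c$ that $L$ falls by at least $c_0$ in each of $m$ periods, that the state then moves to $x^*$, and that the rule follows $\mu^\gamma$ there. By (1) and Assumption 2,

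$$\mathcal R(n)\ge c\,\mathbb P(L_{n-m-1}\le0).$$

This completes (i).

For $\alpha\ge1$, we have $\sigma(-\alpha l)\le2\sigma(-l)$, so (1) gives $\mathcal R(n)\le C\sum_{t\ge n}\beta^{t-n}e_t$. The constraint $s_+-s_-\le\alpha$ in (5) is then vacuous, which proves (ii).

For (iii), concavity gives $\Lambda_i(1/2)\ge I_i/2$, and the upper bound is immediate. Case (B) cannot occur when $\alpha=1$, so the last assertion follows from Lemma 4.4 and the two bounds on $\mathcal R(n)$ above. ∎

**Example 4.6 (Two Bernoulli arms).** Consider the symmetric bandit of Feldman (1962). One arm has mean $m_1$ and the other has mean $m_0$, where $0<m_0<m_1<1$. The parameter specifies which arm is better. Then $\Lambda_+(s)=\Lambda_-(1-s)=\Lambda(s)$, where

$$\Lambda(s)=-\log\big[m_1^{1-s}m_0^s+(1-m_1)^{1-s}(1-m_0)^s\big].$$

By concavity, (5) reduces to

$$b(\alpha)=\max\{\Lambda(s):\ 1/2\le s\le\min(1,(1+\alpha)/2)\}.$$

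The function $\psi(z)=\sqrt z\,\log z/(z-1)$ decreases on $(1,\infty)$. Differentiation shows that $\Lambda'(1/2)$ has the sign of

$$\psi\Big(\frac{m_1}{m_0}\Big)-\psi\Big(\frac{1-m_0}{1-m_1}\Big),$$

which is the sign of $m_0+m_1-1$. The exponent of TS is therefore

$$b(1)=\begin{cases}\Lambda(1/2)\quad\text{(Bhattacharyya distance)},&m_0+m_1\le1,\\[2pt]\max_s\Lambda(s)\quad\text{(Chernoff information)},&m_0+m_1\ge1.\end{cases}$$

As $m_0\to0$, we have $\Lambda(s)\to-(1-s)\log(1-m_1)$ on $(0,1)$. Hence $b(1)/\min_iI_i\to1/2$. In this limit TS learns at half the rate obtained by playing either arm alone.

As $m_1\to1$, we have $\Lambda(s)\to-s\log m_0$ on $(0,1)$. Hence $b(\alpha)/b(1)\to(1+\alpha)/2$ for each $\alpha<1$. Thus $\alpha=1$ is the smallest power that never loses exponent.

## 5 Limits to a General Formula

We now return to TS and drop the two restrictions of Theorem 1, one at a time. In both constructions, a wrong draw is strictly suboptimal in every state. By (1),

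$$c\,e_n\le\mathcal R(n)\le C\sum_{t\ge n}\beta^{t-n}e_t.\tag{10}$$

### 5.1 Disagreement at Two States

**Proposition 5.1.** For every $\rho\in(0,1/8)$, there is a model with two states, two controls and two parameters that satisfies Assumption 1 and has the following property. Under the uniform prior,

$$\mathcal R(n)\ge c\Big(\frac{1-\rho}{2}\Big)^n,$$

whereas under the prior with $\pi_0(\theta)/\pi_0(\gamma)=\rho$,

$$\mathcal R(n)\le C(8\rho)^{n/2}.$$

*Proof of Proposition 5.1.* Label the states, controls and parameters by $\pm1$, with $\theta=+1$. Under both parameters, the next state equals the current control with probability $1-\rho$.

The reward is $(1+uY)/2$, where $Y\in\{-1,0,1\}$ is a signal. The signal is nonzero with probability $1-\rho$ if $u=x$, and with probability $\rho$ otherwise. A nonzero signal equals the parameter with odds $1:\rho^2$. Thus $L$ changes by $2Y\log(1/\rho)$ in each period, and Assumption 1 holds.

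Under $\theta$, control $+1$ has the larger expected reward in each state. State $+1$ has the larger expected reward for each control, and transitions depend only on the control. Hence $\nu^\theta(+1)\ge\nu^\theta(-1)$, and control $+1$ is uniquely optimal in both states. By symmetry, $\mu^\gamma\equiv-1$.

Under the uniform prior, $L_0=0$. While $L_t=0$, the event $\{U_t\ne X_t,\ Y_t=0\}$ has conditional probability $(1-\rho)/2$. This gives $e_n\ge\frac12((1-\rho)/2)^n$.

Under the second prior, $L_t$ is always an odd multiple of $\log(1/\rho)$. The less likely parameter is therefore always drawn with probability at most $\rho$. Consider the conditional expectation of $e^{-(L_{t+2}-L_t)/2}$ given the past. In a single period, the corresponding expectation is at most $1$, and nonzero signals contribute at most $2\rho$ to it. So paths with a nonzero signal in either period contribute at most $4\rho$.

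If both signals vanish, at least one of the following has occurred:

1. The first draw was the less likely parameter.
2. The second draw was the less likely parameter.
3. $X_{t+1}\ne U_t$.
4. $Y_{t+1}=0$ although $U_{t+1}=X_{t+1}$.

Each event has probability at most $\rho$, so the two-period expectation is at most $8\rho$. Thus $e_n\le\mathbb Ee^{-L_n/2}\le C(8\rho)^{n/2}$, and (10) completes the proof. ∎

### 5.2 Many Parameters

Let $b^*=\liminf_n-n^{-1}\log\mathcal R(n)$. This is the supremum of the exponents for which a bound of the form proved by Adelman et al. holds.

We encode the independence number of a graph in $b^*$. The construction uses the identity plus the adjacency matrix, as in the quadratic program of Motzkin and Straus (1965).

Take a graph on $\{1,\dots,K\}$, with $K\ge2$, that has an isolated vertex $\theta$. Let $a\ge2$ be its independence number. Put $A_{ij}=1$ if $i$ and $j$ are equal or adjacent, and $A_{ij}=0$ otherwise. Set $\rho=2^{-64K^2}$ and $\delta=\log(1/\rho)$.

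The model has one state. Its parameters and controls are the vertices, and the prior is uniform. Under parameter $j$, control $i$ produces a signal $y\in\{0,1,\dots,K\}$ with

$$p^j(0\mid i)=\tfrac12\rho^{A_{ij}},\qquad p^j(y\mid i)=\rho\quad\text{for }y\notin\{0,j\},$$

and the remaining probability is assigned to $y=j$.

For each control $i$, map the signals bijectively onto a fixed set of $K+1$ rational rewards. Signal $i$ pays $1$, and every other signal pays an amount in $[0,1/4]$. Then control $j$ is uniquely optimal under parameter $j$, and Assumption 1 holds. The model can be written down in polynomial time.

**Lemma 5.2.** In this model, $\delta/(16a)\le b^*\le2\delta/a$.

*Proof of Lemma 5.2.* Let $w_j$ be the likelihood of the observed signals under parameter $j$. TS draws $i$ with probability $w_i/\sum_jw_j$.

*Upper bound on $b^*$.* Let $S$ be a maximum independent set. It contains $\theta$, and every vertex is equal or adjacent to a member of $S$. Consider the path on which TS cycles through $S$ and all signals are $0$. After $n$ periods, $w_j=2^{-n}\rho^{N_j}$, where $N_j$ counts the draws equal or adjacent to $j$.

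After $m$ complete cycles, every $N_j$ is at least $m$. During the next cycle, each member of $S$ has $N_j=m$ until it is drawn. Each prescribed draw thus has maximal likelihood, and so has probability at least $1/K$.

The path has probability at least $(2K)^{-n}\rho^{n/a+1}$. Along it, each member of $S\setminus\{\theta\}$ has posterior mass at least $\rho/K$. By (10),

$$b^*\le\delta/a+\log(2K)\le2\delta/a.$$

*Lower bound on $b^*$.* Define

$$\Phi(w)=\sum_{j<j'}\sqrt{w_jw_{j'}},\qquad \mathcal TF(w)=\sum_i\frac{w_i}{\sum_jw_j}\sum_yF\big((w_j\,p^j(y\mid i))_j\big).$$

The probability of a path is $w_\theta$ times the product of its sampling probabilities. Since $w_\theta w_j/(w_\theta+w_j)\le\sqrt{w_\theta w_j}$, we have $e_n\le\mathcal T^n\Phi(1,\dots,1)$. The Cauchy–Schwarz inequality gives $\mathcal T\Phi\le\Phi$.

Expand $\mathcal T^{a+1}\Phi(w)$ as a sum over paths, and let $\bar w=\max_jw_j$. All coordinates decrease along every path. Divide the paths into three classes.

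1. *Some signal is nonzero.* Each of the $K$ nonzero signals multiplies $\Phi$ by at most $\sqrt\rho$. Split according to the first such signal and use $\mathcal T\Phi\le\Phi$ afterward. This class contributes at most $(a+1)K\sqrt\rho\,\Phi(w)$.

2. *All signals vanish, and the final largest coordinate is at most $\sqrt\rho\,\bar w$.* The second largest coordinate has not increased, so the final value of $\Phi$ is at most $K^2\rho^{1/4}\Phi(w)$. The sampling probabilities of these paths sum to at most one.

3. *All signals vanish, and the largest coordinate stays above $\sqrt\rho\,\bar w$.* Among the $a+1$ draws, two are equal or adjacent. The later one has weight at most $\rho\bar w$ when drawn, so its sampling probability is at most $\sqrt\rho$. There are at most $K^{a+1}$ such paths, and they contribute at most $K^{a+1}\sqrt\rho\,\Phi(w)$.

Adding the three bounds gives

$$\mathcal T^{a+1}\Phi\le3K^{K+1}\rho^{1/4}\Phi\le\rho^{1/8}\Phi.$$

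By iteration and (10), $b^*\ge\delta/(8(a+1))\ge\delta/(16a)$. ∎

**Theorem 2.** Fix $\varepsilon\in(0,1)$. It is NP-hard to approximate $b^*$ within a factor $K^{1-\varepsilon}$, even for models with one state, $K$ parameters, $K$ controls, rational data and a uniform prior that satisfy Assumption 1.

*Proof of Theorem 2.* Zuckerman (2007) proves that, for every $\varepsilon'>0$, it is NP-hard to approximate the clique number of an $N$-vertex graph within a factor $N^{1-\varepsilon'}$. By complementation, the same holds for the independence number. Adding an isolated vertex raises the independence number by one, and hence by a factor of at most two.

By Lemma 5.2, a $K^{1-\varepsilon}$-approximation of $b^*$, with $K=N+1$, would give an $O(N^{1-\varepsilon})$-approximation of the independence number. For large $N$, this is within a factor $N^{1-\varepsilon/2}$. ∎

## 6 Concluding Remarks and Discussion

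For two parameters whose policies differ at one state, the exponent in the bound of Adelman et al. can be replaced by any number below $b(1)$ and by no number above it. Sampling from a different power of the posterior cannot improve on this value. The randomization in TS has no exponential cost because the two Chernoff parameters lie in $[0,1]$: their difference is at most one, which is the convexity condition needed in (7).

Outside this class, Proposition 5.1 rules out any formula that ignores the prior, and Theorem 2 rules out any efficiently computable formula unless P = NP. We have not determined the exponent for a fixed number $K\ge3$ of parameters, even with one state. Proposition 5.1 also relies on log-likelihood ratios that lie on a lattice, and we leave open how to characterize the exponent for non-lattice models whose policies differ at several states.
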